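# Regression with surrogate data when both working models are wrong: determinantal estimating equations and minimax rates

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a generalized linear model for the mean of an outcome that is missing at random given a covariate and a surrogate. We ask how well the regression parameter can be estimated from $N$ observations when neither the propensity score nor the outcome regression is correctly modelled. We assume bounded, non-collinear regressors, bounded conditional second moments and a propensity bounded away from 0. Let the surrogate have $k\ge2$ levels, each with conditional probability bounded away from 0. Suppose first that the covariate lies in $[0,1]^d$, that no smoothness is imposed on its joint law with the surrogate, and that the two nuisance functions have Hölder exponents in $[0,1]$ with sum $\sigma>0$. The minimax root-mean-square error is then of order
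$$N^{-1/2}+N^{-(k+1)\sigma/(2\sigma+kd)},$$
so the number of surrogate levels enters the exponent. If instead the covariate indexes $M$ strata with arbitrary nuisance functions, the minimax mean-squared error is of order $\min(1,\,N^{-1}+M^k/N^{k+1})$. In that case, for bounded non-degenerate outcomes, the semiparametric variance bound is attained whenever $M=o(N)$. Both rates follow from one formula, which holds on every bounded separable metric space for concave moduli of continuity. The upper bound uses a determinant evaluated on $k+1$ neighbouring units. The lower bound shows that $k$ units are not enough.

*Keywords*: Double robustness; Estimating equations; Incidental parameters; Minimax rate; Missing values; Surrogate outcome

## 1. Introduction

A surrogate helps in a study with missing outcomes in two ways. It predicts the outcomes that were not recorded (Pepe, 1992), and it may explain why they were not recorded. The second role has a price. Once missingness depends on the surrogate, a regression fitted to the complete cases is generally biased, and the usual corrections require a further model.

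Let $Y$ be the outcome, $X\in\mathcal X$ the covariate, $S$ the surrogate and $\delta$ the indicator that $Y$ is recorded. We observe $N$ independent copies of $O=(X,S,\delta,\delta Y)$ and assume that
$$P(\delta=1\mid Y,S,X)=w(S,X),\qquad E[Y\mid X]=\mu(X,\beta_0),\qquad \mu(x,\beta)=g\{\beta^{\rm T}z(x)\}.\tag{1}$$
The inverse link $g$ and the regressors $z(x)\in\mathbb R^p$ are known. The propensity $w$, the outcome regression $m(s,x)=E[Y\mid S=s,X=x]$ and the law of $(S,X)$ are unknown. Given working models $\tilde w$ and $\tilde m$, the method of Robins *et al.* (1995) is based on
$$\tilde\varphi(\beta)=\tilde m(S,X)-\mu(X,\beta)+\frac{\delta\{Y-\tilde m(S,X)\}}{\tilde w(S,X)},\tag{2}$$
which has mean 0 given $X$ at $\beta_0$ if either working model is correct.

Chen, Leung and Qin (2008) showed that a poor outcome model can make this method very inefficient. They gave an empirical likelihood estimator whose asymptotic variance never exceeds that of weighting by the true propensity. Their protection covers only one of the two models: the propensity must have a correct parametric form, although, as they point out, it is seldom known. Tan (2006) and Rotnitzky *et al.* (2012) gave related guarantees, and Kallus and Mao (2020) and Ji *et al.* (2025) allowed flexible fits. Throughout this literature one of the two functions is known or correctly modelled, or the product of their errors is assumed negligible. We determine what can be achieved without that assumption.

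Two bodies of theory come closest. The first concerns population means, with no regression model. There the product of the two errors cannot be improved without further structure (Balakrishnan *et al.*, 2023; Jin and Syrgkanis, 2024), whereas smoothness permits corrections (Robins *et al.*, 2008, 2009; Newey and Robins, 2018). For $M$ unrestricted strata, Zeng *et al.* (2024) showed that root-$N$ estimation of a mean requires $M=O(N^{1/2}\log N)$ and that consistency requires $M=o(N\log N)$.

The second concerns parameters that are shared across covariate values, such as a constant variance or treatment effect. These can be estimated from unusually close *pairs* of units (Robins *et al.*, 2008; Shen *et al.*, 2020; see also Gao and Han, 2020). For Hölder exponents at most 1 with sum $\sigma<d/2$, pairs give error $N^{-2\sigma/(2\sigma+d)}$. For strata they give mean-squared error $N^{-1}+M/N^2$ (Zeng *et al.*, 2024). Aronow and Lopatto (2026), Dobriban *et al.* (2026) and Hou and Li (2026) give recent results on variances and treatment effects under rough designs.

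Model (1) behaves like neither problem. With a $k$-level surrogate, the smallest group of units that is informative in the worst case has size $k+1$. This produces a family of minimax rates, indexed by $k$, which to our knowledge is new. We prove matching upper and lower bounds, with no logarithmic gap, under the conditions described in Section 3.

Several of the tools are borrowed. Removing group-specific parameters by within-group algebra is a theme of Chamberlain (1992), Bonhomme (2012) and Graham and Powell (2012). Dereziński *et al.* (2022) used determinants to remove the bias of matrix inversion. The remainder in theorem 1 is the truncation bias of Robins *et al.* (2008). Lower bounds from moment-matched mixtures appear in Lepski *et al.* (1999) and Robins *et al.* (2009).

Section 2 constructs the estimator and Section 3 states the general results. Section 4 treats continuous and stratified covariates, and Section 5 lists what remains open. Conditions and proofs are in Appendix A.

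## 2. Method proposed

Let $b=b(S)$ be a vector of $k$ linearly independent functions of the surrogate. For a $k$-level surrogate we take the indicators of the levels. For a continuous surrogate one may take $b=(1,S^{\rm T})^{\rm T}$. The working models are fixed functions, and $\tilde w=1$, $\tilde m=0$ is allowed.

Border the function (2) to form the $(k+1)\times(k+1)$ matrix
$$T(O,\beta)=\begin{pmatrix}(\delta/\tilde w)\,bb^{\rm T}&(\delta/\tilde w)\,b\,(Y-\tilde m)\\ (\delta/\tilde w-1)\,b^{\rm T}&\tilde\varphi(\beta)\end{pmatrix},$$
and write $T_i$ for its $i$th row. For a block of $k+1$ units, take each row from a different unit and average over the permutations $\pi$ of the block:
$$D(\beta)=\frac1{(k+1)!}\sum_\pi\det\begin{pmatrix}T_1(O_{\pi(1)},\beta)\\ \vdots\\ T_{k+1}(O_{\pi(k+1)},\beta)\end{pmatrix}.\tag{3}$$

To see what this does, let $S\in\{1,2\}$, $\tilde w=1$ and $\tilde m=0$. The determinant for the identity permutation is
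$$\delta_1\delta_2\,I(S_1=1,S_2=2)\,\{\delta_3Y_3+(1-\delta_3)Y_{S_3}-\mu(X_3,\beta)\}.$$
A missing $Y_3$ is imputed from a donor with the same surrogate value, but the block is used only if donors are present for *both* values. Asking only for the donor that is needed would make selection depend on $S_3$ through the unknown propensity.

We form blocks from units with nearby covariates. Let $M(h)$ be the largest number of points of $\mathcal X$ with all pairwise distances greater than $h$, and choose $h>0$ with $M(h)<\infty$. A largest such set gives a partition of $\mathcal X$ into $M(h)$ sets of diameter at most $2h$. Subdivide these so that $z$ varies by at most a small constant $\kappa$ on each piece. This gives cells $A_1,\ldots,A_J$, where $J$ is at most a constant multiple of $M(h)$. Let $z_j$ be any value of $z$ on $A_j$.

Split the $N_j$ units in $A_j$, in order of their labels, into $\ell_j=\lfloor N_j/(k+1)\rfloor$ disjoint blocks. Let $D_{ji}$ be the function (3) for the $i$th block. Put
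$$B=N\min(1,N/J)^k .$$
Choose weights $a_j\in[0,1]$ to maximize the smallest eigenvalue of $\sum_ja_j\ell_jz_jz_j^{\rm T}$ subject to $\sum_ja_j\ell_j\le B$. The weights depend only on the cell counts, and they prevent crowded cells from dominating. The estimator $\hat\beta$ minimizes $\|\Psi(\beta)\|$ over the parameter space $\mathcal B$, where
$$\Psi(\beta)=\sum_{j=1}^Ja_jz_j\sum_{i=1}^{\ell_j}D_{ji}(\beta).\tag{4}$$
No density, propensity or regression function is estimated.

## 3. Main results

Conditions 1 and 2 of Appendix A require a smooth increasing link, a compact parameter space, bounded $z$, $b$ and $E[Y^2\mid S,X]$, and lower bounds on $w$, $E[zz^{\rm T}]$ and $E[bb^{\rm T}\mid X]$. These bounds are expressed through two numbers $L_0$ and $L$. Positive constants $c$ and $C$ depend only on $p,k,g,\mathcal B,L_0$ and $L$, unless stated otherwise.

Write the errors of the working models as $e_1=1-\tilde w/w$ and $e_2=m-\tilde m$. For a set $A$ with $P(X\in A)>0$, let $E_A$ denote expectation given $X\in A$, and put
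$$\rho_l(A)=\min_{\zeta\in\mathbb R^k}\{E_A(e_l-\zeta^{\rm T}b)^2\}^{1/2},\qquad l=1,2.$$
For a $k$-level surrogate, $\rho_l(A)$ is at most the oscillation of $e_l(s,x)$ in $x$ over $A$. It is 0 when $A$ is a single point, however large $e_l$ may be. Finally let
$$\varphi=m(S,X)-\mu(X,\beta_0)+\delta\{Y-m(S,X)\}/w(S,X)$$
be the function (2) with the true nuisance functions.

**Theorem 1.** Assume conditions 1 and 2, and let $O_1,\ldots,O_{k+1}$ be independent draws given $X\in A$. There are numbers $\Gamma_A\in[c,C]$ and $R_A$, free of $\beta$, such that
$$E[D(\beta)]=\Gamma_A\big[E_A\{\mu(X,\beta_0)-\mu(X,\beta)\}+R_A\big],\qquad |R_A|\le L\rho_1(A)\rho_2(A).\tag{5}$$
If $\rho_1(A)=\rho_2(A)=0$, then also
$$E[D(\beta_0)\mid O_1]=\Gamma_A\,\varphi(O_1)/(k+1).\tag{6}$$

Thus $D(\beta_0)$ is exactly unbiased if either error lies in the span of $b$ on the cell. The coefficients may be arbitrary, and which error it is may change from cell to cell. Equation (6) says that the linear part of $D$ involves the true $w$ and $m$, although neither was supplied.

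To describe how the errors vary, condition 3 requires
$$\rho_l(A)\le\omega_l(\operatorname{diam}A)\quad\text{for all }A,\qquad l=1,2.\tag{7}$$
Here $\omega_1$ and $\omega_2$ are bounded, continuous, concave and non-decreasing, and $\Omega=\omega_1\omega_2$ vanishes at 0. One modulus may be constant, which allows, for example, an arbitrary propensity bounded away from 0. Let $\mathcal P$ be the class of all laws satisfying conditions 2 and 3, and define
$$\varepsilon_N=\inf_{h>0}\left[\omega_1(h)\,\omega_2(h)+\left\{\frac{M(h)^k}{N^{k+1}}\right\}^{1/2}\right].\tag{8}$$

**Theorem 2.** Assume condition 1, and let $\kappa$ be a sufficiently small constant. For every $N$ and every $h>0$ with $M(h)<\infty$,
$$\sup_{\mathcal P}E\|\hat\beta-\beta_0\|^2\le C\left\{\frac1N+\Omega(h)^2+\frac{M(h)^k}{N^{k+1}}\right\}.$$
In particular, a suitable $h$ gives risk at most $C(N^{-1}+\varepsilon_N^2)$.

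**Theorem 3.** Assume condition 1. Let $k\ge2$, let the working models be constants, and let $L$ be sufficiently large. For every $N$,
$$\inf_{\check\beta}\sup_{\mathcal P}E\|\check\beta-\beta_0\|^2\ge c\,(N^{-1}+\varepsilon_N^2),$$
where the infimum is over all estimators. This remains true if the law of $X$ is revealed to the estimator and $Y$ is restricted to any two values $y_0<g(0)<y_1$. The constants then depend also on $y_0$ and $y_1$.

Under these conditions the minimax risk is therefore of exact order $N^{-1}+\varepsilon_N^2$, for every covariate space and every pair of moduli. Taking $h=\operatorname{diam}\mathcal X$ in expression (8) gives the usual doubly robust product of errors. A smaller $h$ reduces this bias, at the cost of finding $k+1$ units in one cell. Since $Y$ may be binary, the lower bound covers the logistic model used by Chen, Leung and Qin (2008). The restriction $k\ge2$ is needed: a one-level surrogate leaves complete-case analysis valid.

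We next consider efficiency. Let $S$ have $k$ levels, let $\mathcal X$ consist of $M=o(N)$ strata, and take $\tilde w=1$ and $\tilde m=0$. Write $\dot\mu=\partial\mu/\partial\beta$ and $V(x)=\operatorname{var}(\varphi\mid X=x)$. The semiparametric information in model (1) is
$$\mathcal I=E\big[\dot\mu(X,\beta_0)\dot\mu(X,\beta_0)^{\rm T}/V(X)\big]$$
(Chen and Breslow, 2004; Yu and Nan, 2006).

Choose $n\to\infty$ with $Mn^2=o(N)$, and split each stratum into groups of $n+n^2$ units, ignoring the remainder. In a group from stratum $x$, use the first $n$ units to form the plug-in estimate $\hat\Lambda$ of $1/\{\Gamma_{\{x\}}V(x)\}$. Truncate it to a fixed interval containing all possible true values, and use any point of that interval if it is undefined. Let $H(\beta)$ be the average of $D(\beta)$ over all blocks of $k+1$ of the other $n^2$ units. Put
$$\Phi(\beta)=\frac{n^2}N\sum_{\rm groups}\hat\Lambda\,\dot\mu(x,\beta)H(\beta),\qquad \hat\beta_{\rm E}=\hat\beta-\dot\Phi(\hat\beta)^{-1}\Phi(\hat\beta),$$
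where $\hat\beta$ uses the strata as cells. Set $\hat\beta_{\rm E}=\hat\beta$ if the derivative matrix is singular.

**Theorem 4.** In this setting let the law vary with $N$. Suppose that conditions 1 and 2 hold with fixed constants, that $|Y|\le L$, that $V\ge1/L$ and that $M=o(N)$. Then $(N\mathcal I)^{1/2}(\hat\beta_{\rm E}-\beta_0)$ converges in distribution to the standard normal law on $\mathbb R^p$.

The average stratum size may grow arbitrarily slowly, and $w$ and $m$ may be unrelated across strata.

## 4. Continuous and stratified covariates

In this section $\tilde w=1$, $\tilde m=0$, conditions 1 and 2 hold and $L$ is sufficiently large. Constants may also depend on the dimension and the smoothness parameters. A Hölder exponent of 0 means that no continuity is assumed.

**Corollary 1.** Let $\mathcal X=[0,1]^d$ and consider either of the following models, with fixed positive Hölder constants.

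(a) $S$ has $k\ge2$ levels, and $w(s,\cdot)$ and $m(s,\cdot)$ are Hölder with exponents $\alpha,\gamma\in[0,1]$. Put $\sigma=\alpha+\gamma$, assumed positive.

(b) $S\in[0,1]^{k-1}$ with $k\ge2$, no continuity is assumed of $w$, and $m(s,x)$ is affine in $s$ with coefficients that are Hölder in $x$ with exponent $\sigma\in(0,1]$.

The minimax root-mean-square error is of order $N^{-1/2}+N^{-(k+1)\sigma/(2\sigma+kd)}$.

For $\sigma<d/2$ the exponent lies strictly between the close-pair exponent $2\sigma/(2\sigma+d)$ and the exponent $\sigma/d$ of the bias at the typical spacing $N^{-1/d}$. With Lipschitz nuisance functions in six dimensions, these two values are $2/5$ and $1/3$. The minimax exponent is $3/8$ for a binary surrogate and $4/11$ for a three-level one.

The threshold for root-$N$ estimation extends to every degree of smoothness.

**Theorem 5.** Let $S$ have $k\ge2$ levels, let $z$ be a fixed Lipschitz function on $[0,1]^d$, and let $X$ have a density bounded by $L$. Let $w(s,\cdot)$ and $m(s,\cdot)$ range over Hölder balls of sufficiently large radius with arbitrary exponents $\alpha,\gamma>0$. Then the minimax mean-squared error is $O(N^{-1})$ if and only if $\alpha+\gamma\ge d/2$.

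For strata, put all distinct points at distance 1.

**Corollary 2.** Let $\mathcal X$ have $M$ points, let $S$ have $k\ge2$ levels, and suppose that $\rho_l(A)\le r_l\le L$ for all $A$. The minimax mean-squared error is of order
$$N^{-1}+\min(r_1^2r_2^2,\;M^k/N^{k+1}).$$
For $r_1=r_2=L$ the bounds on $\rho_l$ impose no restriction. Uniformly consistent estimation is then possible if and only if $M=o(N^{1+1/k})$, and root-$N$ estimation if and only if $M=O(N)$.

With a binary surrogate, $\beta_0$ can thus be estimated consistently with $o(N^{3/2})$ strata, even if almost every unit is alone in its stratum. The last result concerns matched sets or centres of fixed size.

**Corollary 3.** Let $S$ have $k\ge2$ levels. Each of a sequence of independent clusters draws its own law of $(S,Y,\delta)$ from an unknown mixing distribution and supplies $n$ independent units. Suppose that all these laws satisfy condition 2 with $z=1$ and a common $\beta_0$. Then $\beta_0$ is identified throughout this model if and only if $n\ge k+1$.

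## 5. Concluding remarks

Within a stratum, the mean of $Y$ is a sum of $k$ ratios of observable quantities, with a different denominator for each level of the surrogate. Clearing the denominators gives an equation of degree $k+1$, which $k+1$ units can estimate without bias. The lower bound holds because no equation of smaller degree can replace it.

Some questions remain open. We have not found the exact rate below the threshold of theorem 5 when an exponent exceeds 1. The least favourable laws have gaps in the support of $X$ and a rough $P(S\mid X)$, so our lower bound does not cover models that exclude these features. The best $h$ depends on the moduli, and we have not treated its selection from data. The constants deteriorate with $k$, and we have not studied numerical performance.

## Appendix A

We use the following conditions, in which $L_0,L\ge1$.

*Condition 1.* The space $\mathcal X$ is a bounded separable metric space. The function $g$ is twice continuously differentiable on $\mathbb R$ with $g'>0$. The set $\mathcal B$ is compact and contains a neighbourhood of 0. The functions $z$ and $b$ are measurable with norms at most $L_0$, and the first co-ordinate of $z$ is 1. There are points $x_1^\circ,\ldots,x_p^\circ$ and $s_1,\ldots,s_k$ such that the matrices with rows $z(x_i^\circ)^{\rm T}$ and $b(s_i)^{\rm T}$ have inverses of norm at most $L_0$. The working models satisfy $1/L\le\tilde w\le1$ and $|\tilde m|\le L$.

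*Condition 2.* Model (1) holds with $\beta_0\in\mathcal B$, and $E[zz^{\rm T}]\succeq I_p/L$. Almost surely, $w\ge1/L$, $E[Y^2\mid S,X]\le L$ and $E[bb^{\rm T}\mid X]\succeq I_k/L$.

*Condition 3.* Inequality (7) holds for all Borel sets of positive probability. The given functions $\omega_1,\omega_2:[0,\infty)\to[0,L]$ are continuous, concave and non-decreasing, with $\omega_1(0)\omega_2(0)=0$.

Concavity gives $\omega_l(2h)\le2\omega_l(h)$. Write $q_j=P(X\in A_j)$ and $\eta=1/(4LL_0^2)$. Call a cell *heavy* if $q_j\ge\eta/J$.

**Lemma 1.** Assume conditions 1 and 2, $N>k$ and $\kappa\le1/(8LL_0)$. There are non-random $a_j^*\in[0,1]$, vanishing except on heavy cells, such that with probability at least $1-C/B$,
$$\sum_ja_j^*\ell_j\le B,\qquad \sum_ja_j^*\ell_jz_jz_j^{\rm T}\succeq c_0BI_p.\tag{9}$$
The constants $c_0>0$ and $C$ do not depend on $\kappa$ or $J$.

*Proof.* Since $\ell_j\ge N_jI(N_j>k)/(2k+2)$,
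$$E\ell_j\ge\frac{Nq_j}{2k+2}\,P\{{\rm Bin}(N-1,q_j)\ge k\}\ge cNq_j\min(1,Nq_j)^k .$$
For the last step, monotonicity reduces the probability bound to the case $q_j\le1/N$. In that case exactly $k$ successes have probability at least $e^{-1}\{(N-1)q_j/k\}^k$.

Hence $E\ell_j\ge c_1q_jB$ on heavy cells, for a constant $c_1\le1/2$. On these cells set $a_j^*=c_1q_jB/E\ell_j$. The first sum in expression (9) has mean at most $B/2$. The second has mean
$$c_1B\sum_{\rm heavy}q_jz_jz_j^{\rm T}\succeq c_1B\,(L^{-1}-2L_0\kappa-\eta L_0^2)I_p\succeq \frac{c_1B}{2L}I_p.$$

Each entry of either sum has the form $\sum f_j\ell_j$ with $|f_j|\le L_0^2a_j^*$. Deleting a unit from cell $j$ changes $\ell_j$ only when $k+1$ divides $N_j$, and then by 1. The Efron–Stein inequality (Boucheron *et al.*, 2013, theorem 3.1) bounds a variance by the expected sum of squared changes under single deletions. It gives
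$$\operatorname{var}\Big(\sum f_j\ell_j\Big)\le(k+1)\sum f_j^2E\ell_j\le CB.$$
Chebyshev's inequality completes the proof. ∎

For the next two lemmas let $k\ge2$. Let $t$ range over the positive probability vectors in $\mathbb R^k$, let $u\in\mathbb R^k$, let $v\in\mathbb R^k$ satisfy $\sum v_s=0$, and let $\tau\in\mathbb R$. Polynomials are taken in the free co-ordinates $t_1,\ldots,t_{k-1}$, $u_1,\ldots,u_k$, $v_1,\ldots,v_{k-1}$ and $\tau$.

**Lemma 2.** No non-zero polynomial of degree at most $k$ vanishes on the graph of
$$\tau_0(t,u,v)=\frac2k\sum_{s=1}^k\frac{u_sv_s}{t_s}.$$

*Proof.* Suppose that $Q\neq0$ vanishes on the graph. Regard it as a polynomial in $\tau$ over the field of rational functions of $(t,u,v)$. It has the root $\tau_0$, so over that field it is divisible by
$$Q_0=\tau\prod_st_s-\frac2k\sum_su_sv_s\prod_{r\ne s}t_r .$$
The irreducible factors of $\prod t_s$ are the $k$ pairwise non-proportional affine functions $t_s$. The factor $t_s$ does not divide the sum, because it does not divide the coefficient $v_s\prod_{r\ne s}t_r$ of $u_s$. The two coefficients of $Q_0$ are therefore coprime. By Gauss's lemma, $Q_0$ divides $Q$ in the polynomial ring. Hence $\deg Q\ge\deg Q_0=k+1$. ∎

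**Lemma 3.** Fix $y_0<g(0)<y_1$. There are constants $c_*\in(0,1)$ and $C_*$, depending only on $k,y_0,y_1$ and $g(0)$, with the following property. For $r_1,r_2\in(0,c_*]$ and $|\theta|\le c_*$ there is a finitely supported distribution $\Pi_\theta$ on laws of $(S,Y,\delta)$, with $S\in\{1,\ldots,k\}$, $Y\in\{y_0,y_1\}$ and $Y$ missing at random given $S$, such that the following hold.

(a) Every law in its support has $P(S=s)\ge c_*$, $w_s\ge1/4$, $|w_s-1/2|\le C_*r_1$, $|m_s-g(0)|\le C_*r_2$ and
$$E[Y]=g(0)+(y_1-y_0)r_1r_2\theta.$$

(b) Let $P_\theta^{(n)}$ be the $\Pi_\theta$-mixture of the laws of $n$ independent copies of $(S,\delta,\delta Y)$. Then $P_\theta^{(n)}=P_0^{(n)}$ for $n\le k$. For every $n$, the Kullback–Leibler divergence satisfies
$${\rm KL}(P_\theta^{(n)},P_0^{(n)})\le C_*^n\,r_1^2r_2^2 .$$

*Proof. Step 1: the laws.* Put $\pi_0=\{g(0)-y_0\}/(y_1-y_0)$. To $(t,u,v,\tau)$ associate
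$$P(S=s)=t_s,\qquad w_s=\frac12+\frac{r_1u_s}{t_s},\qquad P(Y=y_1\mid S=s)=\pi_0+\frac{r_2(v_s+r_1\tau)}{t_sw_s}.$$
The $3k$ observable probabilities are affine in $(t,u,v,\tau)$:
$$\begin{aligned}P(S=s,\delta=0)&=t_s/2-r_1u_s,\\ P(S=s,\delta=1,Y=y_1)&=\pi_0(t_s/2+r_1u_s)+r_2v_s+r_1r_2\tau,\\ P(S=s,\delta=1,Y=y_0)&=(1-\pi_0)(t_s/2+r_1u_s)-r_2v_s-r_1r_2\tau.\end{aligned}\tag{10}$$
Using $\sum v_s=0$ and $1/w_s-2=-2r_1u_s/(t_sw_s)$, we find that $P(Y=y_1)=\pi_0+r_1r_2\theta$ exactly when
$$\tau=\Big(\theta+2\sum_s\frac{u_sv_s}{t_sw_s}\Big)\Big/\sum_s\frac1{w_s}.\tag{11}$$
For fixed $(t,u,v)$ this is smooth in $(\theta,r_1)$ near the origin, where it equals $\tau_0$.

*Step 2: the weights.* Call a monomial *mixed* if it contains $\tau$, or contains both a $u$- and a $v$-co-ordinate. Let $F$ be the vector of all $n_0$ mixed monomials of degree at most $k$. By lemma 2 its entries are linearly independent on the graph of $\tau_0$. We can therefore fix points $(t^i,u^i,v^i)$, $i=1,\ldots,n_0$, at which the values of $F$ on that graph form a basis of $\mathbb R^{n_0}$. These points depend only on $k$.

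For $e,f\in\{0,1\}$ take the point $(t^i,eu^i,fv^i)$ with $\tau$ given by equation (11), and let $F_i^{ef}(\theta,r_1)$ be the value of $F$ there. Let $\Pi_\theta$ give the index $(i,e,f)$ the weight
$$\frac1{4n_0}+(-1)^{e+f}\lambda_i,$$
where $\lambda$ solves
$$\sum_i\lambda_i\sum_{e,f}(-1)^{e+f}F_i^{ef}(\theta,r_1)=\frac1{4n_0}\sum_{i,e,f}\{F_i^{ef}(0,r_1)-F_i^{ef}(\theta,r_1)\}.\tag{12}$$
At $\theta=r_1=0$ we have $F_i^{ef}=0$ unless $e=f=1$. The matrix of this linear system is thus invertible at the origin, and has a bounded inverse nearby. Its right-hand side is $O(|\theta|)$, so $\lambda=O(|\theta|)$.

For small $c_*$ the weights are positive, and they sum to 1. Only finitely many $(t,u,v)$ occur and $\tau$ is bounded. After reducing $c_*$, all the laws are therefore well defined, the probabilities (10) are bounded away from 0, and part (a) holds.

*Step 3: comparison.* The signs $(-1)^{e+f}$ cancel on summing over $e$ or over $f$. Hence the law of $(t,u)$ under $\Pi_\theta$ does not depend on $\theta$, and nor does the law of $(t,v)$. Every monomial that is not mixed, of any degree, thus has the same mean under $\Pi_\theta$ and $\Pi_0$. By equation (12), so does every mixed monomial of degree at most $k$. The likelihood of $n$ observations is a product of $n$ of the affine functions (10). This proves $P_\theta^{(n)}=P_0^{(n)}$ for $n\le k$.

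For general $n$, split each factor into its $t$-, $u$-, $v$- and $\tau$-parts, and expand the product into at most $4^n$ terms. Terms involving only $(t,u)$, or only $(t,v)$, have equal means under the two mixtures. Every other term contains the factor $r_1r_2$. So the two probability mass functions differ by at most $C^nr_1r_2$ at each of the $(3k)^n$ sample points, and both are at least $c^n$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives part (b). ∎

### A.1. Proof of theorem 1

Write $\langle f,f'\rangle=E_A[(w/\tilde w)ff']$, $G=\langle b,b^{\rm T}\rangle$ and $\Gamma_A=\det G$. Since $1/L\le w/\tilde w\le L$, the conditions give $c\le\Gamma_A\le C$. Let $\zeta_l=G^{-1}\langle b,e_l\rangle$ be the coefficient vector of the projection of $e_l$ on $b$. Missingness at random and the identity $w/\tilde w-1=(w/\tilde w)e_1$ give
$$\bar T(\beta):=E_AT(O,\beta)=\begin{pmatrix}G&G\zeta_2\\ \zeta_1^{\rm T}G&E_A\{\mu(X,\beta_0)-\mu(X,\beta)\}+\langle e_1,e_2\rangle\end{pmatrix}.$$
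A determinant is linear in each row, and the rows in equation (3) are independent. Hence $E[D(\beta)]=\det\bar T(\beta)$. The Schur complement formula gives equation (5) with
$$R_A=\langle e_1,e_2\rangle-\zeta_1^{\rm T}G\zeta_2=\langle e_1-\zeta_1^{\rm T}b,\;e_2-\zeta_2^{\rm T}b\rangle .$$
The $l$th residual has squared weighted norm at most $L\rho_l(A)^2$. The Cauchy–Schwarz inequality gives the bound on $R_A$.

Now suppose that $e_l=\zeta_l^{\rm T}b$ for $l=1,2$. Then $\bar T(\beta_0)$ has rank $k$, with left and right null vectors $\xi_1$ and $\xi_2$, where $\xi_l=(-\zeta_l^{\rm T},1)^{\rm T}$. Its adjugate is $\Gamma_A\xi_2\xi_1^{\rm T}$. Expanding along the row that is taken from $O_1$ gives
$$(k+1)E[D(\beta_0)\mid O_1]=\Gamma_A\,\xi_1^{\rm T}T(O_1,\beta_0)\xi_2 .$$
Direct multiplication shows that $\xi_1^{\rm T}T\xi_2=m-\mu+(\delta/\tilde w)(1-e_1)(Y-m)=\varphi$. ∎

### A.2. Proof of theorem 2

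As $\mathcal B$ is bounded, we may assume that $N>k$, and the complement of event (9) contributes at most $C/B$ to the risk. Condition on the cell memberships and suppose that event (9) holds. The weights $a^*$ are then feasible, so the chosen weights $a$ also satisfy both inequalities (9). The blocks are conditionally independent and theorem 1 applies to each, with $|R_{A_j}|\le4L\Omega(h)$.

Let $\bar\Psi$ be the conditional mean of $\Psi$, and put $\Delta=\beta_0-\beta$. We have
$$\mu(x,\beta_0)-\mu(x,\beta)=\Delta^{\rm T}z(x)\int_0^1g'\{(\beta+t\Delta)^{\rm T}z(x)\}\,{\rm d}t .$$
For $x\in A_j$, replacing $z(x)$ by $z_j$ changes this by at most $C\kappa\|\Delta\|$. The integral is at least $c$. Therefore
$$\Delta^{\rm T}\bar\Psi(\beta)\ge c\sum_ja_j\ell_j(\Delta^{\rm T}z_j)^2-CB\{\kappa\|\Delta\|^2+\Omega(h)\|\Delta\|\}.$$
The constants here and in lemma 1 do not depend on $\kappa$. Fixing $\kappa$ small enough gives
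$$\|\bar\Psi(\beta)\|\ge B\{c\|\beta-\beta_0\|-C\Omega(h)\},\qquad \|\bar\Psi(\beta_0)\|\le CB\,\Omega(h).\tag{13}$$

Let $W=\sup_{\mathcal B}\|\Psi-\bar\Psi\|$. For each block,
$$D(\beta)=D(0)-\sum_{i=1}^{k+1}U_i\,[g\{\beta^{\rm T}z(X_i)\}-g(0)],$$
where the $U_i$ are bounded and free of $\beta$. Also $E[D(0)^2]\le C$, because outcomes enter only the last column of $T$. The terms $D(0)$ thus contribute at most $C\sum a_j^2\ell_j$ to $E[W^2]$.

Treat the other terms separately for each $i$ and each co-ordinate. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, theorem 4.12) bound their contribution by a constant times
$$E\sup_{\beta\in\mathcal B}\Big|\sum_{\rm blocks}\pm\, a_j\,\beta^{\rm T}z(X_i)\Big|^2\le C\sum_ja_j^2\ell_j,$$
where the signs are independent and uniform. Hence $E[W^2]\le CB$.

By the definition of $\hat\beta$, $\|\bar\Psi(\hat\beta)\|\le\|\bar\Psi(\beta_0)\|+2W$. With inequalities (13) this gives $\|\hat\beta-\beta_0\|\le C\{\Omega(h)+W/B\}$. The risk is therefore at most $C\{\Omega(h)^2+1/B\}$. Finally, $1/B\le N^{-1}+CM(h)^k/N^{k+1}$. ∎

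### A.3. Proof of theorem 3

Restrict $Y$ to $\{y_0,y_1\}$ and $S$ to $\{s_1,\ldots,s_k\}$. Every function of $S$ alone then lies in the span of $b$. We use Le Cam's bound (Tsybakov, 2009, chapter 2) in the following form. If two mixtures of sample laws, with parameters $\beta$ and $\beta'$, have Kullback–Leibler divergence at most $1/2$, then the minimax risk is at least $c\|\beta-\beta'\|^2$.

*Step 1: the term $N^{-1}$.* Let $X$ be uniform on the points $x_i^\circ$, let $S$ be uniform, let $X,S,Y$ be independent, and let $w=1/2$. Compare $\beta=0$ with $\beta=(cN^{-1/2},0,\ldots,0)^{\rm T}$. Both errors $e_l$ are constant, so both laws lie in $\mathcal P$. For small $c$ the divergence is at most $1/2$. The risk is thus at least $c/N$.

*Step 2: the scale.* Suppose that $\varepsilon_N>0$. If $\Omega<\varepsilon_N/2$ everywhere, then taking $h$ so large that $M(h)=1$ shows that $\varepsilon_N\le2N^{-(k+1)/2}$, and step 1 suffices. Otherwise continuity gives an $h>0$ with $\Omega(h)=\varepsilon_N/2$. By definition (8),
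$$\Omega(h)^2\le M(h)^k/N^{k+1}.$$
If $M(h)<2pN$, step 1 again suffices. We may therefore assume that there is a finite set of $M\ge2pN$ points, at pairwise distances greater than $h$, with $\Omega(h)^2\le M^k/N^{k+1}$.

*Step 3: the law of $X$.* Define $\nu_1,\ldots,\nu_p$ by $\nu_i^{\rm T}z(x_j^\circ)=I(i=j)$, so that $1/L_0\le\|\nu_i\|\le L_0$. The first co-ordinate of $z$ is 1, so $\sum\nu_i=(1,0,\ldots,0)^{\rm T}$. Hence $\sum_i\nu_i^{\rm T}z(x)=1$ for every $x$.

Discard from the separated set the at most $p$ points that lie within $h/2$ of some $x_i^\circ$. After relabelling, the remainder contains a set $\mathcal X_0$ of $M_0\ge M/(2p)\ge N$ points on which $\nu_1^{\rm T}z\ge1/p$. Spread mass $1/p$ uniformly on $\mathcal X_0$, and put mass $1/p$ on each of $x_2^\circ,\ldots,x_p^\circ$.

Any vector $a$ equals $\sum_i\{a^{\rm T}z(x_i^\circ)\}\nu_i$. For $x\in\mathcal X_0$ it follows that
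$$|a^{\rm T}z(x_1^\circ)|\le p\Big\{|a^{\rm T}z(x)|+L_0^2\sum_{i\ge2}|a^{\rm T}z(x_i^\circ)|\Big\}.$$
These two facts bound $E[zz^{\rm T}]$ below in terms of $p$ and $L_0$ only.

*Step 4: the hypotheses.* Put $r_l=c_2\omega_l(h)$. Compare $\beta=0$ with $\beta=c_3r_1r_2\nu_1$, where $c_2$ and $c_3$ are small constants. Under either hypothesis, draw the conditional law at each $x\in\mathcal X_0$ independently from $\Pi_{\theta(x)}$, where
$$\theta(x)=\frac{\mu(x,\beta)-g(0)}{(y_1-y_0)r_1r_2}.$$
Small $c_2$ and $c_3$ ensure that $r_l\le c_*$, $|\theta(x)|\le c_*$ and $\beta\in\mathcal B$. At $x_2^\circ,\ldots,x_p^\circ$ take $S$ uniform, $w=1/2$ and $m=g(0)$. Model (1) holds by lemma 3(a) and the choice of $\nu_1$. Condition 2 holds for large $L$.

A set of diameter at most $h/2$ meets the support of $X$ either in a single point of $\mathcal X_0$ or only in points $x_i^\circ$. On such a set $e_l$ depends on $S$ alone, so $\rho_l=0$. On the whole support, $e_l$ is within $Cr_l$ of a constant. For small $c_2$ every set therefore has $\rho_l\le Cr_l\le\omega_l(h/2)$. Thus condition 3 holds.

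*Step 5: the divergence.* The covariates have the same law under both hypotheses. Given the covariates, the data at different points are independent under each mixture. A point of $\mathcal X_0$ is sampled exactly $n$ times with probability at most $(N/M_0)^n/n!$. By lemma 3(b) and $N\le M_0$, the divergence is at most
$$r_1^2r_2^2M_0\sum_{n>k}\frac{(C_*N/M_0)^n}{n!}\le e^{C_*}r_1^2r_2^2\,\frac{N^{k+1}}{M_0^k}.\tag{14}$$
By step 2 this is at most $e^{C_*}(2p)^kc_2^4$, which is below $1/2$ for small $c_2$. The parameters differ by at least $c\,\Omega(h)=c\,\varepsilon_N/2$. Le Cam's bound and step 1 complete the proof. ∎

### A.4. Proof of theorem 4

Theorem 2, with $\omega_l(h)=L\min(h,1)$ and $h=1/N$, gives $\hat\beta-\beta_0=O_p(N^{-1/2})$. Condition on the covariates. With $p_s=P(S=s\mid X=x)$,
$$\Gamma_{\{x\}}=\prod_sp_sw(s,x),\qquad V(x)=\operatorname{var}\{m(S,x)\mid x\}+\sum_s\frac{p_s\operatorname{var}(Y\mid s,x)}{w(s,x)}.$$
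These are smooth functions of finitely many means of bounded variables, and all denominators are bounded away from 0. Hence $\hat\Lambda\Gamma_{\{x\}}-1/V(x)\to0$ in mean square, uniformly in $x$.

The statistic $H(\beta_0)$ is a $U$-statistic on $n^2$ units with a bounded kernel and, by theorem 1, mean 0. Equation (6) and the decomposition of Hoeffding (1948) give
$$n^2H(\beta_0)=\Gamma_{\{x\}}\sum\varphi(O_i)+R,\qquad E[R]=0,\quad E[R^2]\le C,$$
where the sum is over those $n^2$ units. They are independent of $\hat\Lambda$. So $n^2\hat\Lambda H(\beta_0)-\sum\varphi(O_i)/V(x)$ has mean exactly 0 and variance $o(n^2)$, uniformly in $x$.

There are at most $N/n^2$ independent groups. At most $N/n+M(n+n^2)=o(N)$ units lie outside these sums, and they are selected by covariates and labels alone. Consequently
$$N^{1/2}\Phi(\beta_0)=N^{-1/2}\sum_{i=1}^N\frac{\dot\mu(X_i,\beta_0)\varphi(O_i)}{V(X_i)}+o_p(1).\tag{15}$$

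Within a stratum, $H(\beta)=H(\beta_0)-\hat\Gamma\{\mu(x,\beta)-\mu(x,\beta_0)\}$, where $\hat\Gamma$ is a bounded $U$-statistic with mean $\Gamma_{\{x\}}$. Both $H(\beta_0)$ and $\hat\Gamma-\Gamma_{\{x\}}$ tend to 0 in mean square, uniformly in $x$. The law of large numbers then gives $\dot\Phi(\beta_0)=-\mathcal I+o_p(1)$.

The functions $\dot\Phi$ are equicontinuous on bounded sets, and the eigenvalues of $\mathcal I$ lie in $[c,C]$. Taylor expansion now yields
$$\hat\beta_{\rm E}-\beta_0=\mathcal I^{-1}\Phi(\beta_0)+o_p(N^{-1/2}).$$
The summands in equation (15) are bounded, with mean 0 and covariance $\mathcal I$, so Lindeberg's theorem applies. ∎

### A.5. Proofs of corollaries 1–3

For corollary 1, fix $x$ at one point of $A$ to obtain an approximation to $e_l$ in the span of $b$. A positive Hölder exponent $a$ then gives condition 3 with modulus $\min(L,Ch^a)$. Where no continuity is assumed, use the modulus $L$. Thus $\Omega(h)$ is of order $h^\sigma$ and $M(h)$ is of order $h^{-d}$ for $h\le1$. The two terms in expression (8) balance at $h=N^{-(k+1)/(2\sigma+kd)}$, and theorem 2 gives the upper bound.

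In Appendix A.3 the nuisance functions agree at the points $x_2^\circ,\ldots,x_p^\circ$. Between any other two support points, which are more than $h/2$ apart, they differ by at most $2C_*r_l$. For small $c_2$ they therefore satisfy the required Hölder inequalities on the support. McShane's extension theorem, followed by truncation where needed, extends them to the cube. In case (b) the same argument applies to the coefficients, which are fixed linear combinations of $m(s_1,x),\ldots,m(s_k,x)$. This gives the lower bound.

For corollary 2 take $\omega_l(h)=r_l\min(h,1)$. Then $M(h)=M$ for $h<1$ and $M(h)=1$ for $h\ge1$. Theorems 2 and 3 give the result.

For corollary 3, if $n\ge k+1$ apply theorem 1 within a cluster and average over the mixing distribution. This gives $E[D(\beta)]=E[\Gamma]\{g(\beta_0)-g(\beta)\}$, whose only root is $\beta_0$. If $n\le k$, lemma 3 gives two different values of $\beta_0$ with the same law for a cluster. ∎

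### A.6. Proof of theorem 5

*Sufficiency.* Let $\sigma=\alpha+\gamma\ge d/2$. Use as cells the cubes of side $h=1/\lceil N^{1/d}\rceil$. On each cube replace $b$ by the products of the level indicators with all monomials of degree less than $\max(\alpha,\gamma)$ in the covariate, rescaled to the unit cube. Enlarge the blocks accordingly, and take every $a_j=1$.

Appendix A.1 does not use the fact that $b$ depends on $S$ alone. So equation (5) remains valid, now with $0\le\Gamma_A\le C$. If $G$ is singular, the first columns of $\bar T$ are dependent and both sides of equation (5) vanish. Taylor's theorem, applied to $1/w$ and $m$, gives $\rho_1\rho_2\le Ch^\sigma\le CN^{-1/2}$.

On a heavy cube, the rescaled covariate has conditional density at most $L/\eta$. The volume of $\{|Q|\le a\}$ tends to 0 with $a$, uniformly over polynomials $Q$ of bounded degree with unit coefficient norm. Since each level has conditional probability at least $1/L$, it follows that $\Gamma_{A_j}\ge c$ on heavy cubes.

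Here $B$ is of order $N$. Lemma 1, with the new block size, shows that
$$\sum_j\ell_j\Gamma_{A_j}z_jz_j^{\rm T}\succeq cNI_p$$
with probability at least $1-C/N$. Also $\sum\ell_j\le N$, and $z$ varies by $O(h)$ on each cube. For large $N$ the argument of Appendix A.2 now applies and gives risk $O(N^{-1})$.

*Necessity.* Let $\sigma<d/2$ and $1/h=\lceil N^{(k+1)/(2\sigma+kd)}\rceil$. Divide $[0,1]^d$ into $M_0=h^{-d}\ge N$ cubes. Let $X$ be uniform on the union of the concentric cubes of side $h/2$. Its density is at most $2^d$. Moreover $E[zz^{\rm T}]\to\int zz^{\rm T}{\rm d}x$, which is positive definite by continuity and condition 1.

Put $r_1=c_2h^\alpha$ and $r_2=c_2h^\gamma$. On each small cube use a single conditional law, drawn independently from $\Pi_0$ under one hypothesis and from $\Pi_{c_*}$ under the other. Join $w$ and $m$ to the values $1/2$ and $g(0)$ by a fixed smooth bump, equal to 1 on the small cube and supported inside the large one. For small $c_2$ they lie in the required Hölder balls.

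Under both hypotheses $E[Y\mid X]$ is constant, so model (1) holds with zero slopes. The two intercepts differ by at least $ch^\sigma$. Bound (14) applies and is at most $Cc_2^4h^{2\sigma+kd}N^{k+1}\le1/2$. The minimax mean-squared error is thus at least $cN^{-2(k+1)\sigma/(2\sigma+kd)}$, which is of larger order than $N^{-1}$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. *Preprint* arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023) The fundamental limits of structure-agnostic functional estimation. *Preprint* arXiv:2305.04116.

Bonhomme, S. (2012) Functional differencing. *Econometrica*, **80**, 1337–1385.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford: Oxford University Press.

Chamberlain, G. (1992) Efficiency bounds for semiparametric regression. *Econometrica*, **60**, 567–596.

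Chen, J. and Breslow, N. E. (2004) Semiparametric efficient estimation for the auxiliary outcome problem with the conditional mean model. *Can. J. Statist.*, **32**, 359–372.

Chen, S. X., Leung, D. H. Y. and Qin, J. (2008) Improving semiparametric estimation by using surrogate data. *J. R. Statist. Soc.* B, **70**, 803–823.

Dereziński, M., Warmuth, M. K. and Hsu, D. (2022) Unbiased estimators for random design regression. *J. Mach. Learn. Res.*, **23**.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. *Preprint* arXiv:2609.08783.

Gao, Z. and Han, Y. (2020) Minimax optimal nonparametric estimation of heterogeneous treatment effects. *Preprint* arXiv:2002.06471.

Graham, B. S. and Powell, J. L. (2012) Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, **80**, 2105–2152.

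Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

Hou, Y. and Li, Z. (2026) Minimax rates for pointwise CATE estimation: the role of design smoothness. *Preprint* arXiv:2610.18623.

Ji, W., Lei, L. and Zrnic, T. (2025) Predictions as surrogates: revisiting surrogate outcomes in the age of AI. *Preprint* arXiv:2501.09731.

Jin, J. and Syrgkanis, V. (2024) Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *Preprint* arXiv:2402.14264.

Kallus, N. and Mao, X. (2020) On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *Preprint* arXiv:2003.12408.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Berlin: Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Reltd Flds*, **113**, 221–253.

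Newey, W. K. and Robins, J. M. (2018) Cross-fitting and fast remainder rates for semiparametric estimation. *Preprint* arXiv:1801.09138.

Pepe, M. (1992) Inference using surrogate outcome data and a validation sample. *Biometrika*, **79**, 355–365.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421. Beachwood: Institute of Mathematical Statistics.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1995) Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *J. Am. Statist. Ass.*, **90**, 106–121.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. *Electron. J. Statist.*, **3**, 1305–1321.

Rotnitzky, A., Lei, Q., Sued, M. and Robins, J. M. (2012) Improved double-robust estimation in missing data and causal inference models. *Biometrika*, **99**, 439–456.

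Shen, Y., Gao, C., Witten, D. and Han, F. (2020) Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, **48**, 3589–3618.

Tan, Z. (2006) A distributional approach for causal inference using propensity scores. *J. Am. Statist. Ass.*, **101**, 1619–1637.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

Yu, M. and Nan, B. (2006) A revisit of semiparametric regression models with missing data. *Statist. Sin.*, **16**, 1193–1212.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024) Causal inference with high-dimensional discrete covariates. *Preprint* arXiv:2405.00118.
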